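# Exact Run Length of Distributed Change Detection via Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the consensus CUSUM procedure of Liu, Zhang and Xie, $N$ sensors average their CUSUM statistics over a network and stop when one of the averages reaches a threshold $b$. Their main theorem is a lower bound on the average run length (ARL) for sub-Gaussian log-likelihood ratios. We find the exact asymptotics: the ARL is a constant times $e^{Nb}/b^{N-1}$, and the false alarm time is asymptotically exponential. We identify the constant and show that it is positive if and only if the likelihood ratio has a finite moment of order $Nw$, where $w$ is the largest consensus weight. We also find the ARL exponent without this condition. This tells exactly when the procedure is first-order optimal. Under the moment condition we obtain the detection delay up to a bounded term, and a small modification of the procedure is first-order optimal without it.

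## 1 Introduction

Many sensor networks must detect a change without a fusion center, because links are local and bandwidth is limited. Liu, Zhang and Xie [10] proposed a simple procedure for this setting. Every sensor runs its own CUSUM, feeds the increments into an average consensus iteration, and compares the result with a threshold $b$. One number is sent over each link, in each direction, per observation.

The difficult part of the analysis is the average run length (ARL) to a false alarm. Suppose that before the change the log-likelihood ratio $L$ has mean $\mu_1$ and is sub-Gaussian with parameter $\sigma_1^2$. Theorem 1 of [10] gives

$$\log \mathrm{ARL}\ \ge\ \frac{-2\mu_1}{\sigma_1^2}\Big[N-\Big(\frac N{N+1}\Big)^2\Big]b-O(\sqrt b).\tag{1}$$

Since $1=\mathbb Ee^L\le e^{\mu_1+\sigma_1^2/2}$, the coefficient of $b$ is strictly less than $N$. Thus (1) does not decide whether the procedure is asymptotically optimal, even for Gaussian data.

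In this paper we replace (1) by the equality

$$\log\mathrm{ARL}=Nb-(N-1)\log b+\text{constant}+o(1).$$

For non-arithmetic $L$ it holds under a moment condition that is necessary and sufficient, and much weaker than sub-Gaussianity. The network then affects only the constant. With heavier tails the network can lower the exponent itself, and we compute by how much.

### 1.1 Related work

For a single CUSUM [14], the exact ARL asymptotics and the exponential limit are classical [16, 17]. With uniform weights on the complete graph, the consensus procedure is the SUM-CUSUM rule of Mei [13], which is first-order optimal for every set of affected sensors. For this rule with threshold $h$, Fellouris, Bayraktar and Lai [5, Lemma 4] give $c\,e^hh^{1-N}\le\mathrm{ARL}\le Ce^h$. Our Theorem 1 closes this gap, and to our knowledge its constant is new even in this centralized case. Fellouris and Sokolov [6] construct other centralized rules whose delay is optimal up to a bounded term.

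Among procedures without a fusion center, Braca et al. [2] combine running consensus with Page's test. Li et al. [8] give a consensus algorithm for detecting events that affect a prescribed number of nodes, and show that it matches a first-order optimal centralized rule. First-order optimality through consensus is therefore not new in itself. Our subject is the exact run length, and the exact boundary of optimality, for the procedure of [10].

Related effects are known in hypothesis testing. Li and Wang [9] prove second-order optimality of distributed sequential tests. For fixed sample sizes, Bajović et al. [1] find a distribution-dependent phase transition over random networks, and Carpentiero et al. [3] show that decentralization has a cost that error exponents do not see. The transition found here occurs on a fixed network and is caused by single large observations.

Our proofs use the double-sum method of Pickands [15], and the representation of extreme-value constants as a maximum divided by a sum [4, 18]. Lemma 1 is a weighted version of Kingman's inductive bound for queues [7].

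### 1.2 Background

Let $\mathcal P_1\neq\mathcal P_2$ have densities $f_1,f_2$, and let $L=\log(f_2/f_1)$. We write $\mathbb P_i,\mathbb E_i$ for i.i.d. sampling from $\mathcal P_i$. Our only standing assumption on the distributions is that both Kullback–Leibler divergences are finite:

$$\mu_1=\mathbb E_1L\in(-\infty,0),\qquad \mu_2=\mathbb E_2L\in(0,\infty).$$

Put $\varphi(\theta)=\mathbb E_1e^{\theta L}$. Then $\varphi(0)=\varphi(1)=1$ and $\rho:=\varphi(1/2)<1$.

Let $Z_n$ be the random walk with steps distributed as $L$. We use the following standard facts [17, Ch. VIII]. For $x\ge0$, the quantity $e^x\,\mathbb P_1(\sup_{n\ge0}Z_n\ge x)$ is at most $1$ and is bounded away from $0$. If $L$ is non-arithmetic, that is, not concentrated on any $d\mathbb Z$, it converges as $x\to\infty$ to

$$\zeta=\frac1{\mu_2}\exp\Big\{-\sum_{n\ge1}\frac{\mathbb P_1(Z_n>0)+\mathbb P_2(Z_n\le0)}n\Big\}.\tag{2}$$

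## 2 Distributed consensus detection procedure

We use the model of [10]. Sensors $1,\dots,N$ take independent observations with law $\mathcal P_1$. From an unknown time $\tau$ on, the sensors in an unknown nonempty set $A$ observe $\mathcal P_2$ instead. Let $L_u^t$ be the log-likelihood ratio of the observation of sensor $u$ at time $t$.

The consensus matrix $\mathbf W$ is symmetric, nonnegative and supported on the communication graph, with loops allowed. It satisfies $\mathbf W\mathbf 1=\mathbf 1$, and its second largest eigenvalue modulus is $\lambda<1$. Starting from $\mathbf y^0=\mathbf z^0=\mathbf 0$, the procedure is

$$y_u^t=(y_u^{t-1}+L_u^t)^+,\qquad \mathbf z^t=\mathbf W(\mathbf z^{t-1}+\mathbf y^t-\mathbf y^{t-1}),\qquad T_s=\inf\{t\ge1:\max_vz_v^t\ge b\}.\tag{3}$$

Define $w=\max_{v,u}W_{vu}$ and $a_k(v,u)=N(\mathbf W^k)_{vu}$ for $k\ge1$. Then

$$0\le a_k(v,u)\le Nw,\qquad |a_k(v,u)-1|\le N\lambda^k,\qquad \sum_ua_k(v,u)=\sum_va_k(v,u)=N.\tag{4}$$

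We call $\mathbf W$ *uniform* if all its entries equal $1/N$. Otherwise $Nw>1$ and $\lambda>0$.

## 3 Theoretical analysis of ARL and EDD

The ARL is the mean of $T_s$ when there is no change. The expected detection delay (EDD) is its mean when $\tau=1$. In all limits, $N$, $\mathbf W$ and the distributions are fixed. Proofs are in the Appendix.

The moment condition that governs the problem is

$$\varphi(Nw)<\infty.\tag{5}$$

It holds for every $\mathbf W$ when $L$ is sub-Gaussian, and for every $L$ when $\mathbf W$ is uniform.

To define the constant, let $\mathbb Q$ be the law under which the $L_u^t$, $t\in\mathbb Z$, are independent and come from $\mathcal P_2$ for $t\le0$ and from $\mathcal P_1$ for $t\ge1$. Set

$$\Lambda^0=0,\qquad \Lambda^t-\Lambda^{t-1}=\sum_uL_u^t,\qquad D_v^t=\sum_{k\ge1}\sum_u\big(a_k(v,u)-1\big)L_u^{t-k+1},\qquad M^t=\max_vD_v^t.$$

By (4), $\sum_vD_v^t=0$, so $M^t\ge0$. Under $\mathbb Q$, $\Lambda^t$ tends to $-\infty$ linearly as $|t|\to\infty$. Define

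$$H(\mathbf W)=\mathbb E_{\mathbb Q}\left[\frac{\sup_{t\in\mathbb Z}e^{\Lambda^t+M^t}}{\sum_{t\in\mathbb Z}e^{\Lambda^t}}\right]\in(0,\infty].\tag{6}$$

**Theorem 1 (Exact ARL).**

*(a) Let $L$ be non-arithmetic. As $b\to\infty$,*

$$\mathrm{ARL}=\Big(\frac1{H(\mathbf W)}+o(1)\Big)\frac{(N-1)!\;e^{Nb}}{\zeta^N(Nb)^{N-1}}.\tag{7}$$

*If (5) holds, $T_s/\mathrm{ARL}$ converges in law to a standard exponential variable.*

*(b) $H(\mathbf W)<\infty$ if and only if (5) holds. In that case*

$$\frac{1-\rho}{1+\rho}\max_vG_v\le H(\mathbf W)\le\sum_vG_v,\qquad\text{where}\quad G_v=\prod_{k\ge1}\prod_u\varphi\big(a_k(v,u)\big).\tag{8}$$

*(c) Whether or not $L$ is arithmetic, $\mathrm{ARL}=O(e^{Nb}/b^{N-1})$, and under (5) this is the exact order.*

By (8), the explicit quantity $\max_vG_v$ determines $H(\mathbf W)$ up to factors that do not depend on $\mathbf W$.

Next we give a guarantee at finite thresholds, and the exponent without any moment condition. Let $\theta^*=\sup\{\theta:\varphi(\theta)<\infty\}\in[1,\infty]$, and put

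$$\psi(p,q)=\mathbb E_2e^{pL^+}+q\,\mathbb E_1L^-,\qquad B_v=\prod_{k\ge1}\prod_u\psi\big((a_k(v,u)-1)^+,\,(1-a_k(v,u))^+\big).$$

**Theorem 2 (Finite thresholds and general tails).**

*(a) Under (5), each $B_v$ is finite, and for all $b\ge1$,*

$$\mathrm{ARL}\ge\frac{e^{Nb}}{2(eb)^N\sum_vB_v}.$$

*(b) In all cases,*

$$\liminf_{b\to\infty}\frac{\log\mathrm{ARL}}b=\kappa:=\min\Big\{N,\frac{\theta^*}w\Big\}.$$

*This is a limit if $\kappa=N$, or if $x^{-1}\log\mathbb P_1(L\ge x)$ converges as $x\to\infty$.*

We now turn to the delay.

**Theorem 3 (EDD).** *For every nonempty $A$, $\mathrm{EDD}\sim Nb/(|A|\mu_2)$ as $b\to\infty$. If (5) holds and $\mathbb E_2L^2<\infty$, then $\mathrm{EDD}=Nb/(|A|\mu_2)+O(1)$. Both statements also hold for Lorden's delay, the worst case over $\tau$ and the pre-change data.*

Among all rules with $\mathrm{ARL}\ge\gamma$, including centralized rules that know $A$, the least worst-case delay is asymptotic to $\log\gamma/(|A|\mu_2)$ [12]. A procedure attaining this is called first-order optimal.

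**Corollary 1 (ARL and EDD).** *Let $\gamma$ be the ARL at threshold $b$. For every nonempty $A$,*

$$\limsup_{b\to\infty}\frac{\mathrm{EDD}}{\log\gamma/(|A|\mu_2)}=\max\Big\{1,\frac{Nw}{\theta^*}\Big\}.$$

*Hence the procedure is first-order optimal if and only if $\theta^*\ge Nw$. If (5) holds and $\mathbb E_2L^2<\infty$, then*

$$\mathrm{EDD}=\frac{\log\gamma+(N-1)\log\log\gamma}{|A|\mu_2}+O(1).$$

The first claim combines Theorems 2(b) and 3. For the last, Theorem 1(c) gives $Nb=\log\gamma+(N-1)\log\log\gamma+O(1)$.

The loss when $\theta^*<Nw$ arises because one large observation can trigger an alarm before it has been averaged. It disappears if each sensor releases its evidence at a bounded rate, as in traffic shaping. This needs no extra communication.

**Theorem 4 (Rate-limited consensus).** *In the update of $\mathbf z^t$ in (3), replace $\mathbf y$ by $\tilde{\mathbf y}$, where $\tilde y_u^0=0$ and $\tilde y_u^t=\min\{y_u^t,\ \tilde y_u^{t-1}+\mu_2\}$. Then for all $b\ge1$,*

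$$\mathrm{ARL}\ge\frac1{2N(eb)^N}\exp\Big\{Nb-\frac{2N^2\mu_2\lambda}{1-\lambda}\Big\},$$

*and the worst-case delay is at most $(1+o(1))Nb/(|A|\mu_2)$. The modified procedure is thus first-order optimal for every $A$ and $\mathbf W$, without condition (5).*

## 4 Numerical examples

The numbers below are evaluations of our asymptotic formulas, not simulations. We use the two four-sensor networks of [10]: the uniform matrix K4, and the line

$$\mathbf W=\frac18\begin{pmatrix}5&3&0&0\\3&4&1&0\\0&1&4&3\\0&0&3&5\end{pmatrix}.$$

**Change in mean.** For $\mathcal P_1=\mathcal N(0,1)$ and $\mathcal P_2=\mathcal N(\eta,1)$ we have $\log\varphi(a)=\eta^2a(a-1)/2$. By (4),

$$\log G_v=\frac{\eta^2N^2}2\sum_{k\ge1}\Big[(\mathbf W^{2k})_{vv}-\frac1N\Big].$$

The cost of the network is thus measured by the return probabilities of the Markov chain $\mathbf W^2$.

Take $\eta=1$. The bound (1) reads $\log\mathrm{ARL}\ge3.36\,b-O(\sqrt b)$, whereas $\log\mathrm{ARL}=4b-3\log b+O(1)$ on both networks. On the line, $\log G_v\approx10.78$ at the end nodes and $5.69$ at the inner nodes, so (8) gives $8.0\le\log H\le11.5$. On K4 it gives $H\le1$.

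**Change in variance.** For $\mathcal P_1=\mathcal N(0,1)$ and $\mathcal P_2=\mathcal N(0,2)$ we have $\theta^*=2$. The procedure is first-order optimal on K4. On the line, $\kappa=3.2$, and the delay is asymptotically $25\%$ above the optimum.

On a ring of $N$ sensors, every choice of weights has $w\ge1/3$. The delay is then asymptotically at least $N/6$ times the optimum. The modification in Theorem 4 removes this loss.

## 5 Conclusion

When the likelihood ratio has a moment of order $Nw$, consensus costs only a constant factor in ARL relative to summing the CUSUM statistics at a fusion center. When $\theta^*<Nw$, it costs a constant factor in delay, which rate limiting avoids. We have not determined the prefactor of the ARL when (5) fails, nor treated networks that grow with $b$.

## Appendix

Write $h=Nb$ and $r(h)=h^{N-1}e^{-h}/(N-1)!$. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to the case of no change. Constants $c,C\in(0,\infty)$ do not depend on $h$ and may change from line to line. We begin with two remarks and six lemmas.

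**Remark 1.** Put $y_u^t=0$ for $t\le0$ and $\Delta y_u^t=y_u^t-y_u^{t-1}$. Iterating (3) gives

$$Nz_v^t=\sum_u\sum_{k\ge1}a_k(v,u)\Delta y_u^{t-k+1}=\sum_uy_u^t+\sum_u\sum_{k\ge1}\big(a_k(v,u)-1\big)\Delta y_u^{t-k+1}.\tag{9}$$

Each $\Delta y_u^t$ lies between $0$ and $L_u^t$. The last term of (9) sums to zero over $v$, so $T_s\le T_\Sigma:=\inf\{t:\sum_uy_u^t\ge h\}$. A CUSUM is nondecreasing in its initial value, so

$$\mathbb P(T_\Sigma>jn)\le\mathbb P(T_\Sigma>n)^j.\tag{10}$$

If $\mathbb P(\max_vz_v^t\ge b)\le p$ for all $t$, then the union bound gives, as in [5],

$$\mathrm{ARL}\ge\sum_{n\ge0}(1-np)^+\ge\frac1{2p}.\tag{11}$$

**Remark 2.** Extend the i.i.d. variables $L_u^t$ to $t\in\mathbb Z$. Let $Y_u^t=\sup_{s\le t}\sum_{j=s+1}^tL_u^j\ge y_u^t$ be the stationary CUSUM, and let $S^t=\sum_uY_u^t$. Let $X^t$ be the maximum over $v$ of the last expression in (9), with $Y$ in place of $y$.

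By Section 1.2, $Y_u^t$ is stochastically smaller than a standard exponential variable. Hence

$$\mathbb Ee^{\theta Y_u^t}\le\frac1{1-\theta}\quad(0\le\theta<1),\qquad \mathbb P(S^t\ge s)\le C(1+s^+)^{N-1}e^{-s}\quad(s\in\mathbb R).\tag{12}$$

Almost surely $Y_u^t=0$ for some $t\ge1$, and $y_u^t=Y_u^t$ from then on. Together with (4), this gives

$$N\max_vz_v^t-X^t\to0\quad\text{a.s. as }t\to\infty.\tag{13}$$

**Lemma 1.** *Let $y^t$ be a CUSUM whose initial value $y^0\ge0$ is independent of the later observations and satisfies $\mathbb P(y^0\ge x)\le e^{-x}$. Let $p_s\ge0$, $q_s\in[0,1]$, and $\Gamma=\sum_{s=1}^t[p_s(\Delta y^s)^++q_s(\Delta y^s)^-]$. Then for all real $x$,*

$$\mathbb E[e^\Gamma;\,y^t\ge x]\le e^{-x}\prod_{s=1}^t\psi(p_s,q_s).$$

*Proof.* We use induction on $t$. Suppose that $V,y\ge0$ satisfy $\mathbb E[V;y\ge x]\le\alpha e^{-x}$ for all real $x$, and that $L$ is independent of $(V,y)$. Put $y'=(y+L)^+$ and $V'=Ve^{p(y'-y)^++q(y'-y)^-}$.

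If $x>0$, then $y'-y=L$ on $\{y'\ge x\}$. Conditioning on $L$ gives

$$\mathbb E[V';y'\ge x]\le\alpha e^{-x}\,\mathbb E_1e^{L+pL^++qL^-}\le\alpha e^{-x}\psi(p,q),$$

where we used $e^{-s}(e^{qs}-1)\le qs$ for $s\ge0$.

For $x\le0$ it suffices to bound $\mathbb EV'$. Given $L=s\ge0$, the mean of $V'$ is at most $\alpha e^{ps}$. Given $L=-s<0$, it is

$$\mathbb E[Ve^{q\min(s,y)}]=\mathbb EV+\int_0^sqe^{qx}\,\mathbb E[V;y>x]\,dx\le\alpha(1+qs).$$

Since $\mathbb E_1[e^{pL^+}-1]\le\mathbb E_2[e^{pL^+}-1]$, we get $\mathbb EV'\le\alpha\psi(p,q)$. ∎

Under (5), convexity in $p$ gives

$$\psi(p,q)\le1+C(p+q)\qquad(0\le p\le Nw-1).\tag{14}$$

**Lemma 2.** *Let $\nu_1,\dots,\nu_N$ be finite measures on $[0,\infty)$. Let $\underline\alpha_u$ and $\bar\alpha_u<\infty$ be the lower and upper limits of $e^x\nu_u[x,\infty)$ as $x\to\infty$. Then all limit points of $(\nu_1*\dots*\nu_N)[h,\infty)/r(h)$ lie in $[\prod_u\underline\alpha_u,\prod_u\bar\alpha_u]$.*

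*Proof.* Write $\nu\preceq\nu'$ if $\nu[x,\infty)\le\nu'[x,\infty)$ for all real $x$. Convolution preserves this order. Let $\mathsf e$ be the standard exponential law, so that $\mathsf e^{*N}[h,\infty)\sim r(h)$.

If $\alpha_u>\bar\alpha_u$, then $\nu_u\preceq\alpha_u\mathsf e+\nu_u[0,\infty)\delta_{x_0}$ for large $x_0$. Convolve these bounds and expand. Every term containing a point mass has tail $o(r(h))$, which proves the upper bound.

If $0<\alpha_u<\underline\alpha_u$, then $\alpha_u\mathsf e\preceq\nu_u+\alpha_u\delta_{x_0}$ for large $x_0$. Expand again. The terms containing a point mass have tail $o(r(h))$, by the upper bound for fewer than $N$ factors. This proves the lower bound. ∎

We record a consequence. Fix a window $-m<t\le n$. Let $\mathcal G$ be generated by the $L_u^t$ in the window, so that $\mathcal G$ is independent of $\mathbf Y^{-m}$. Let $\mathcal R$ be the event of a reflection in the window, meaning that $\Delta Y_u^t\ne L_u^t$ for some $u$ and some $t$ in the window. If $F\ge0$ is $\mathcal G$-measurable and $\mathbb Ee^F<\infty$, then for $h\ge1$,

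$$\mathbb P(S^{-m}+F\ge h\mid\mathcal G)\le Ce^Fr(h),\qquad \mathbb P(S^{-m}+F\ge h,\ \mathcal R)=o(r(h)).\tag{15}$$

The first bound follows from (12). For the second, $\mathcal R$ forces some $Y_u^{-m}$ to be at most the sum of the $|L_u^t|$ over the window. Given $\mathcal G$, Lemma 2 therefore applies with one $\bar\alpha_u=0$. Dominated convergence finishes the argument.

**Lemma 3.** *For $h\ge1$ and $t\ge1$, $\ \mathbb P(S^0\ge h,\,S^t\ge h)\le Cr(h)\big(\rho^t+r(h)\big)$.*

*Proof.* We have $Y_u^t=\max\{Y_u^0+\sum_{s=1}^tL_u^s,\ y_u^t\}$. So if $S^t\ge h$, then either $\sum_uy_u^t\ge h$, or for some nonempty set $J$ of sensors,

$$S^0+\sum_{u\in J}\sum_{s=1}^tL_u^s+\sum_{u\notin J}y_u^t\ge h.$$

Chernoff's bound with parameter $1/2$ and (12) give

$$\mathbb P(S^t\ge h\mid\mathbf Y^0)\le Cr(h)+3^N\rho^te^{(S^0-h)/2}.$$

Integrate over $\{S^0\ge h\}$. By (12), $\mathbb E[e^{(S^0-h)/2};S^0\ge h]\le Cr(h)$. ∎

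For a nonnegative sequence of the form $g^t=g(\mathbf L^t,\mathbf L^{t-1},\dots)$, let $H[g]$ be (6) with $g^t$ in place of $M^t$. Let $H_n[g]=\mathbb E_{\mathbb Q}\max_{1\le t\le n}e^{\Lambda^t+g^t}$.

The measure $e^{\Lambda^s}d\mathbb Q$ is $\mathbb Q$ shifted in time by $s$. Multiplying and dividing by $\sum_{s=1}^ne^{\Lambda^s}$ therefore gives

$$H_n[g]=\sum_{s=1}^n\mathbb E_{\mathbb Q}\left[\frac{\max_{1-s\le t\le n-s}e^{\Lambda^t+g^t}}{\sum_{t=1-s}^{n-s}e^{\Lambda^t}}\right].$$

For bounded $g$, bounded convergence yields $H_n[g]/n\to H[g]$. The same shift shows that $H_n[g]\le n\,\mathbb E_{\mathbb Q}e^{g^0}$ and $|H_n[g]-H_n[\tilde g]|\le n\,\mathbb E_{\mathbb Q}|e^{g^0}-e^{\tilde g^0}|$. By truncation and monotone convergence, whenever $e^{g^0}$ and $e^{\tilde g^0}$ are $\mathbb Q$-integrable,

$$\frac{H_n[g]}n\to H[g]\le\mathbb E_{\mathbb Q}e^{g^0},\qquad |H[g]-H[\tilde g]|\le\mathbb E_{\mathbb Q}|e^{g^0}-e^{\tilde g^0}|.\tag{16}$$

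**Lemma 4.** *Let $L$ be non-arithmetic, and let $g^t=g(\mathbf L^t,\dots,\mathbf L^{t-m+1})$ take values in $[0,K]$. For every $x>0$, as $h\to\infty$,*

$$\mathbb P\big(S^t+g^t<h\text{ for all }1\le t\le x/r(h)\big)\to\exp\{-x\zeta^NH[g]\}.$$

*Proof.* Let $E_t=\{S^t+g^t\ge h\}\subset\{S^t\ge h-K\}$ and $P_n=\mathbb P(E_1\cup\dots\cup E_n)$.

*Step 1: a fixed window.* Use the window $-m<t\le n$. Outside $\mathcal R$ we have $S^t=S^{-m}+\Lambda^t-\Lambda^{-m}$. Apply (15) with $F$ equal to $K$ plus the sum of all $(L_u^t)^+$ in the window. This gives

$$P_n=\mathbb P\Big(S^{-m}+\max_{1\le t\le n}(\Lambda^t-\Lambda^{-m}+g^t)\ge h\Big)+o(r(h)).$$

By Lemma 2 and (2), $\mathbb P(S^{-m}\ge h-s)/r(h)\to\zeta^Ne^s$ for every real $s$. Condition on $\mathcal G$ and use the domination in (15) to obtain

$$\frac{P_n}{r(h)}\to\zeta^N\,\mathbb E\Big[e^{-\Lambda^{-m}}\max_{1\le t\le n}e^{\Lambda^t+g^t}\Big]=\zeta^NH_n[g].$$

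*Step 2: a long block.* Let $\ell=\lceil h^2\rceil$, and cut $\{1,\dots,\ell^2\}$ into pieces of length $n$. At most $d\ell^2/n$ pairs of times at distance $d$ lie in different pieces. Bonferroni's inequalities and Lemma 3, applied at level $h-K$, give

$$\lfloor\ell^2/n\rfloor P_n-C\frac{\ell^2}nr(h)\sum_{d\ge1}d\rho^d-C\ell^4r(h)^2\le P_{\ell^2}\le\lceil\ell^2/n\rceil P_n,$$

with $C$ independent of $n$. Let $h\to\infty$ and then $n\to\infty$. By (16), $P_{\ell^2}\sim\zeta^NH[g]\,\ell^2r(h)$.

*Step 3: many blocks.* Cut $[1,x/r(h)]$ into blocks of length $\ell^2$, separated by gaps of length $\ell$. The probability that some $E_t$ occurs in a gap or in the last incomplete block is $O(1/\ell+\ell^2r(h))=o(1)$.

Now restrict the supremum defining $Y_u^t$ to $s\ge t-\ell$. By Chernoff's bound, this changes $Y_u^t$ with probability at most $\sum_{j>\ell}\rho^j=o(r(h))$. It therefore affects neither the limit we seek nor the conclusion of Step 2. After this change the blocks are independent, once $\ell\ge m$. Their number is asymptotic to $x/(\ell^2r(h))$, and the lemma follows. ∎

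Let $M_m^t\ge0$ be defined as $M^t$, but with the sum restricted to $k\le m$. The next lemma reduces the consensus statistic to the setting of Lemma 4.

**Lemma 5.** *Let $g=\min(M_m,K)$ and $\delta>0$.*

*(a) For every $K$,*

$$\lim_{m\to\infty}\limsup_{h\to\infty}\frac{\mathbb P(S^0+g^0\ge h+\delta,\ X^0<h)}{r(h)}=0.$$

*(b) Under (5), $\mathbb P(X^0\ge h)=O(r(h))$, and*

$$\lim_{m\to\infty}\limsup_{K\to\infty}\limsup_{h\to\infty}\frac{\mathbb P(X^0\ge h,\ S^0+g^0<h-\delta)}{r(h)}=0.$$

*Proof.* If $\mathbf W$ is uniform, then $X=S$ and $g=0$, and the claims follow from (12). Assume that it is not uniform. Use the window $-m<t\le0$, and set

$$\varepsilon=N\lambda^m,\qquad R_u=\sum_{k\ge1}\lambda^k|\Delta Y_u^{1-m-k}|,\qquad F_u=Nw\sum_{k=1}^m(L_u^{1-k})^+.$$

Let $R=\sum_uR_u$ and $F=\sum_uF_u$. Splitting the sum in (9) at $k=m$ and using (4), we obtain

$$|X^0-S^0-M_m^0|\le\varepsilon R\ \text{ outside }\mathcal R,\qquad X^0\le S^{-m}+F+\varepsilon R\ \text{ always}.\tag{17}$$

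In the rest of this proof, $C$ does not depend on $m$ or $K$.

(a) The event in question implies $S^0\ge h-K$, and also that $\mathcal R$ occurs or $\varepsilon R>\delta$. Since $S^0\le S^{-m}+\sum_u\sum_{k\le m}(L_u^{1-k})^+$, the part on $\mathcal R$ has probability $o(r(h))$ by (15).

For the other part, fix $x>0$. Let $\sigma$ be the first $j\ge1$ with $L_u^0+\dots+L_u^{1-j}\ge x$, so that $\{Y_u^0\ge x\}=\{\sigma<\infty\}$. A change of measure gives $\mathbb E[|L_u^{1-k}|;\,k\le\sigma<\infty]\le e^{-x}\mathbb E_2|L|$. Independence gives $\mathbb E[|L_u^{1-k}|;\,\sigma<k]\le e^{-x}\mathbb E_1|L|$.

Hence $\mathbb E[R_u;Y_u^0\ge x]\le Ce^{-x}$, and Markov's inequality gives

$$\mathbb P(Y_u^0\ge x,\ \varepsilon R_u>\delta/N)\le C\varepsilon e^{-x}/\delta.$$

By Lemma 2, the upper limit in $h$ is at most $Ce^K\varepsilon/\delta$. This tends to $0$ as $m\to\infty$.

(b) Let $\beta=\min(Nw-1,1)>0$. Apply Lemma 1 to the stationary CUSUM, with weights $p=q=\beta\lambda^k$ on $\Delta Y_u^{1-m-k}$. By (14) and monotone convergence,

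$$\mathbb E[e^{\beta R_u};\,Y_u^{-m}\ge x]\le Ce^{-x}\qquad(x\in\mathbb R).$$

Take $m$ so large that $\varepsilon\le\beta/2$. For $d\ge0$ and real $x$,

$$\begin{aligned}\mathbb P(Y_u^{-m}+\varepsilon R_u\ge x,\ \varepsilon R_u\ge d)&\le\sum_{j\ge0}\mathbb P(Y_u^{-m}\ge x-d-j-1,\ \varepsilon R_u\ge d+j)\\&\le Ce^{-x}\sum_{j\ge0}e^{-(\beta/\varepsilon-1)(d+j)}\le Ce^{-x}e^{-\beta d/(2\varepsilon)}.\end{aligned}$$

The variable $F_u$ is independent of $(Y_u^{-m},R_u)$. Adding it to $Y_u^{-m}+\varepsilon R_u$ multiplies this bound by $\mathbb Ee^{F_u}\le(1+\varphi(Nw))^m$.

Now use (17), the independence of the sensors, and Lemma 2. Taking $d=0$ at every sensor gives $\mathbb P(X^0\ge h)=O(r(h))$. Taking $d=\delta/N$ at one sensor and $d=0$ at the others gives

$$\limsup_{h\to\infty}\frac{\mathbb P(X^0\ge h,\ \varepsilon R>\delta)}{r(h)}\le C(1+\varphi(Nw))^{Nm}\exp\Big\{-\frac{\beta\delta}{2N^2\lambda^m}\Big\}.$$

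The right side tends to $0$ as $m\to\infty$.

Finally, suppose that $X^0\ge h$, $\varepsilon R\le\delta$ and $S^0+g^0<h-\delta$. By (17), $S^{-m}+F+\delta\ge h$, and either $\mathcal R$ occurs or $M_m^0>K$. By (15), this case contributes at most $C\,\mathbb E[e^{F+\delta};M_m^0>K]$ to the upper limit in $h$. This tends to $0$ as $K\to\infty$. ∎

**Lemma 6.** *Under (5), $\mathbb E_{\mathbb Q}e^{D_v^0}=G_v\in(0,\infty)$, and $H[M_m]\to H(\mathbf W)$ as $m\to\infty$.*

*Proof.* We have $\mathbb E_2e^{(Nw-1)L^+}<\infty$ and $\mathbb E_2e^{L^-}\le2$. By convexity, $\mathbb E_2e^{((a-1)L)^+}\le1+C|a-1|$ for $0\le a\le Nw$. So, by (4), the variable

$$\exp\Big\{\sum_{k\ge1}\sum_u\big((a_k(v,u)-1)L_u^{1-k}\big)^+\Big\}$$

is $\mathbb Q$-integrable. It dominates the exponential of every partial sum of $D_v^0$. Since $\mathbb E_2e^{(a-1)L}=\varphi(a)$, dominated convergence gives the first claim. It also gives $\mathbb E_{\mathbb Q}|e^{M_m^0}-e^{M^0}|\to0$, so (16) gives the second. ∎

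### A.1 Proof of Theorem 1

**Part (c).** By Section 1.2 and Lemma 2, $\mathbb P(S^0\ge h)\ge c\,r(h)$ for large $h$. Consider the number of times $1\le t\le1/r(h)$ with $S^t\ge h$. Its mean is bounded below, and by Lemma 3 its second moment is bounded above. So it is positive with probability bounded away from $0$.

Since $\mathbf y^t=\mathbf Y^t$ after an a.s. finite time that does not depend on $h$, we get $\liminf_h\mathbb P(T_\Sigma\le1/r(h))>0$. By (10), for large $h$,

$$\mathbb P(r(h)T_s>x)\le\mathbb P(r(h)T_\Sigma>x)\le Ce^{-cx}\qquad(x\ge0).\tag{18}$$

In particular, $\mathrm{ARL}\le C/r(h)$.

Under (5), Lemma 5(b) gives $\mathbb P(X^0\ge h-1)\le Cr(h)$. By (13) and the union bound, $\limsup_h\mathbb P(T_s\le x/r(h))\le Cx$. Choosing $x$ small gives $\mathrm{ARL}\ge c/r(h)$.

**Part (b).** Assume (5). By (16) and Lemma 6, $H(\mathbf W)\le\mathbb E_{\mathbb Q}e^{M^0}\le\sum_vG_v$.

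For the lower bound, fix $v$ and put $U_t=e^{\Lambda^t+D_v^t}/G_v$, which has $\mathbb Q$-mean one. For $1\le s<t$, write $U_t=U'U''$, where $U'$ depends on the observations at times in $(s,t]$, $U''$ depends on those up to time $s$, and both have mean one. Independence and the Cauchy–Schwarz inequality give

$$\mathbb E_{\mathbb Q}\sqrt{U_sU_t}\le\mathbb E_{\mathbb Q}\sqrt{U'}=\prod_{k=1}^{t-s}\prod_u\frac{\varphi(a_k(v,u)/2)}{\sqrt{\varphi(a_k(v,u))}}.$$

Because $\log\varphi$ is convex, $\varphi(a/2)/\sqrt{\varphi(a)}$ is nonincreasing on $[0,Nw]$. It equals $1$ at $a=0$ and $\rho$ at $a=1$. For each $k$, some $u$ has $a_k(v,u)\ge1$. The product is therefore at most $\rho^{t-s}$.

Since $\sum_tU_t\le\sqrt{\max_tU_t}\,\sum_t\sqrt{U_t}$, another application of Cauchy–Schwarz gives

$$n^2=\Big(\mathbb E_{\mathbb Q}\sum_{t=1}^nU_t\Big)^2\le\mathbb E_{\mathbb Q}\max_{1\le t\le n}U_t\cdot\mathbb E_{\mathbb Q}\Big(\sum_{t=1}^n\sqrt{U_t}\Big)^2\le\frac{H_n[M]}{G_v}\cdot n\,\frac{1+\rho}{1-\rho}.$$

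Letting $n\to\infty$ proves (8).

Now suppose that (5) fails, and choose a row $v$ of $\mathbf W$ that contains the entry $w$. Restrict the expectation in (6) to the event that $L_u^0\ge0$ for all $u$. There $\Lambda^{-1}\le0$, so the denominator is at most

$$\sum_{t\ge0}e^{\Lambda^t}+\sum_{t\le-1}e^{\Lambda^t-\Lambda^{-1}}.$$

This is a.s. finite and does not involve $\mathbf L^0$. The numerator is at least $e^{D_v^0}$. Integrating out $\mathbf L^0$ separately gives

$$H(\mathbf W)\ge c\prod_u\mathbb E_2[e^{(a_1(v,u)-1)L};L\ge0]=c\prod_u\mathbb E_1[e^{NW_{vu}L};L\ge0]=\infty.$$

**Part (a).** Let $T^*=\inf\{t\ge1:X^t\ge h\}$ and $g=\min(M_m,K)$. By stationarity,

$$\mathbb P(r(h)T^*>x)\le\mathbb P\big(S^t+g^t<h+\delta\text{ for }1\le t\le x/r(h)\big)+\frac x{r(h)}\mathbb P(S^0+g^0\ge h+\delta,\ X^0<h).$$

Since $r(h+\delta)/r(h)\to e^{-\delta}$, Lemma 4 shows that the first term tends to $\exp\{-xe^{-\delta}\zeta^NH[g]\}$. Let $m\to\infty$, using Lemma 5(a) and (16). Then let $K\to\infty$, using monotone convergence, and let $\delta\to0$. We obtain

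$$\limsup_{h\to\infty}\mathbb P(r(h)T^*>x)\le\exp\{-x\zeta^NH(\mathbf W)\}.$$

If (5) fails, the right side is $0$ by part (b). If (5) holds, we also use

$$\mathbb P(r(h)T^*>x)\ge\mathbb P\big(S^t+g^t<h-\delta\text{ for }1\le t\le x/r(h)\big)-\frac x{r(h)}\mathbb P(X^0\ge h,\ S^0+g^0<h-\delta).$$

The limit of the first term is at least $\exp\{-xe^\delta\zeta^NH[M_m]\}$. Let $K\to\infty$, then $m\to\infty$, then $\delta\to0$. Lemmas 5(b) and 6 give the matching lower bound. In both cases,

$$\mathbb P(r(h)T^*>x)\to\exp\{-x\zeta^NH(\mathbf W)\}\qquad(x>0).$$

It remains to pass to $T_s$. By (13), for each $\delta>0$ and with probability tending to one, $T_s$ lies between the values of $T^*$ at levels $h-\delta$ and $h+\delta$. So $r(h)T_s$ has the same limit law as $r(h)T^*$. It is uniformly integrable by (18). Hence $r(h)\,\mathrm{ARL}\to1/(\zeta^NH(\mathbf W))$, which is (7). The exponential limit under (5) follows. ∎

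### A.2 Proof of Theorem 2

**Part (a).** Finiteness of $B_v$ follows from (4) and (14). By (9), $Nz_v^t\le\sum_u(y_u^t+\Gamma_u)$. Here $\Gamma_u\ge0$ is as in Lemma 1, with weights $p=(a_k(v,u)-1)^+$ and $q=(1-a_k(v,u))^+$ at time $t-k+1$.

Integrating the tail bound of Lemma 1 and using independence gives, for $0\le\theta<1$,

$$\mathbb Ee^{\theta Nz_v^t}\le\prod_u\mathbb Ee^{\Gamma_u+\theta y_u^t}\le\frac{B_v}{(1-\theta)^N}.$$

With $\theta=1-1/b$, we get $\mathbb P(z_v^t\ge b)\le B_v(eb)^Ne^{-Nb}$. Now apply (11).

**Part (b), lower bound.** Let $0<\theta<\kappa/N$, so that $\theta<1$ and $\varphi(\theta Nw)<\infty$. As in (17),

$$N\max_vz_v^t\le\sum_u\Big[Nw\sum_{k=1}^m(L_u^{t-k+1})^++y_u^{t-m}+N\sum_{k>m}\lambda^k\big(y_u^{t-k+1}+y_u^{t-k}\big)\Big].$$

The first term in the bracket is independent of the others and has a finite exponential moment of order $\theta$. The other terms form a nonnegative combination of values of $y_u$, with total weight $1+2N\lambda^{m+1}/(1-\lambda)$.

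Choose $m$ so that this weight is less than $1/\theta$. Jensen's inequality and (12) then give $\sup_t\mathbb E\exp\{\theta N\max_vz_v^t\}<\infty$. By (11), $\mathrm{ARL}\ge c\,e^{\theta Nb}$.

**Part (b), upper bound.** Theorem 1(c) gives $\limsup b^{-1}\log\mathrm{ARL}\le N$. We now account for single large observations.

Given the past, the mean of $e^{y_u^{t+1}/2}$ is at most $1+\rho e^{y_u^t/2}$. Sum this drift inequality up to $\min(T_s,n)$, use $e^{y_u^t/2}\ge1=e^{y_u^0/2}$, and let $n\to\infty$. Since $y\le e^{y/2}$, we get

$$\mathbb E\sum_{t=0}^{T_s-1}y_u^t\le\frac{\mathrm{ARL}}{1-\rho}.$$

Summation by parts in (9) gives $\|\mathbf z^t\|_\infty\le2\sum_{k\ge0}\lambda^k\sum_uy_u^{t-k}$. Hence

$$\mathbb E\sum_{t=0}^{T_s-1}\|\mathbf z^t\|_\infty\le c_0\,\mathrm{ARL},\qquad c_0=\frac{2N}{(1-\lambda)(1-\rho)}.$$

The expected number of times $0\le t<T_s$ with $\|\mathbf z^t\|_\infty\le2c_0$ is therefore at least $\mathrm{ARL}/2$.

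Choose $v,u$ with $W_{vu}=w$. At any such time $t$, the procedure stops at $t+1$ if $wL_u^{t+1}\ge b+2c_0$ and all the other $L_{u'}^{t+1}$ are nonnegative. Summing over $t$,

$$1\ge\sum_{t\ge0}\mathbb P(T_s=t+1)\ge\frac{\mathrm{ARL}}2\,\mathbb P_1(L\ge0)^{N-1}\,\mathbb P_1(wL\ge b+2c_0).$$

Since $\theta^*=\liminf_{x\to\infty}\{-x^{-1}\log\mathbb P_1(L\ge x)\}$, this gives $\liminf b^{-1}\log\mathrm{ARL}\le\theta^*/w$. If the tail exponent of $L$ exists as a limit, the same bound holds for the upper limit. ∎

### A.3 Proof of Theorem 3

Here $\mathbb P$ and $\mathbb E$ refer to a change in $A$ at time $1$. Let $I=|A|\mu_2$, let $Z^t=\sum_{u\in A}\sum_{s=1}^tL_u^s$, and let $T_A$ be the first time $Z^t\ge h$.

Whatever the state at the change-point, $\sum_uy_u^t$ is at least the log-likelihood ratio accumulated in $A$ since the change. So both delays are at most $\mathbb ET_A$. By the elementary renewal theorem, $\mathbb ET_A\sim h/I$. If $\mathbb E_2L^2<\infty$, the mean overshoot is bounded [11], and $\mathbb ET_A=h/I+O(1)$. It remains to bound the EDD from below.

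Extend each sensor's i.i.d. sequence to $t\le0$, and define

$$\Xi=\sum_{u\in A}\sup_{t\ge0}\Big(-\sum_{s=1}^tL_u^s\Big),$$

$$\Pi^t=\sum_{u\notin A}Y_u^t+N\sum_{k\ge1}\lambda^k\Big[\sum_{u\in A}|L_u^{t-k+1}|+\sum_{u\notin A}\big(Y_u^{t-k+1}+Y_u^{t-k}\big)\Big].$$

By (9), $N\max_vz_v^t\le Z^t+\Xi+\Pi^t$. Since $\mathbb E_2e^{-L}=1$, the maximal inequality for martingales gives $\mathbb E\Xi\le N$. The sequence $\Pi^t$ is stationary and integrable, so $\Pi^t/t\to0$ a.s. Hence $\liminf_hT_s/h\ge1/I$ a.s., and Fatou's lemma proves the first claim.

Now assume (5). Either $\lambda=0$, or $Nw>1$ and $|L|$ has an exponential moment under $\mathcal P_2$. In both cases $\Pi^0$ has moments of all orders. Put $V=(h-Z^{T_s})^+$. Wald's identity gives $I\cdot\mathrm{EDD}\ge h-\mathbb EV$, so it suffices to bound $\mathbb EV$. Since $V\le\Xi+\Pi^{T_s}$,

$$V\le2\Xi+\sum_{j\ge0}(j+1)\sum_{t\ge1}\mathbf 1\{j\le h-Z^t<j+1,\ 2\Pi^t\ge j\}.$$

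By stationarity, $(Z^t,\Pi^t)$ has the law of $(\hat Z^t,\Pi^0)$, where $\hat Z^t=\sum_{u\in A}\sum_{s=1-t}^0L_u^s$. So the inner sum has mean $\mathbb E[n_j;\,2\Pi^0\ge j]$, where $n_j$ counts the visits of $\hat Z$ to an interval of length one.

The walk $\hat Z$ has positive drift, so for some $k$ it stays above $1$ from step $k$ on with positive probability. By the strong Markov property, $n_j$ has a geometric tail, uniformly in the interval. The Cauchy–Schwarz inequality now gives

$$\mathbb EV\le2N+C\sum_{j\ge0}(j+1)\,\mathbb P(2\Pi^0\ge j)^{1/2},$$

which is finite and does not depend on $h$. ∎

### A.4 Proof of Theorem 4

Identity (9) holds with $\tilde y$ in place of $y$. Fix $v,u$, and write $a_k(v,u)=a_k'+a_k''$ with $a_k'=\inf_{j\ge k}a_j(v,u)$. Set $a_0'=0$. Then $a_k'$ is nondecreasing with limit $1$, and $0\le a_k''\le2N\lambda^k$.

Since $\tilde y\le y$ and $\Delta\tilde y\le\mu_2$, summation by parts gives

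$$\sum_{k\ge1}a_k(v,u)\Delta\tilde y_u^{t-k+1}\le\sum_{k\ge1}(a_k'-a_{k-1}')\,y_u^{t-k+1}+\frac{2N\mu_2\lambda}{1-\lambda}.$$

The sum on the right is a convex combination of values of $y_u$. When there is no change, Jensen's inequality and (12) bound its exponential moment of order $\theta=1-1/b$ by $b$. These sums are independent over $u$, so

$$\mathbb P(z_v^t\ge b)\le(eb)^N\exp\Big\{-Nb+\frac{2N^2\mu_2\lambda}{1-\lambda}\Big\}.$$

The ARL bound follows from (11).

For the delay, note that $N\max_vz_v^t\ge\sum_{u\in A}\tilde y_u^t$ and that $\tilde y_u^t=\min_{0\le s\le t}\{y_u^s+\mu_2(t-s)\}$. If $u\in A$ and $\tau=1$, then $y_u^s/s\to\mu_2$ a.s., and therefore $\tilde y_u^t/t\to\mu_2$ a.s.

Fix $\delta>0$ and let $n=\lceil(1+\delta)h/(|A|\mu_2)\rceil$. The probability $\pi_h$ that $\sum_{u\in A}\tilde y_u^n<h$ tends to $0$. The pair $(y_u,\tilde y_u)$ is nondecreasing in its initial value. So, from any state, $n$ post-change steps produce no alarm with probability at most $\pi_h$. The worst-case delay is thus at most $n/(1-\pi_h)$. Let $h\to\infty$ and then $\delta\to0$. ∎
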